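# Signal Shaping for BICM over an SNR Interval: A Converse for All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between the Gaussian channel capacity and the generalized mutual information (GMI) of bit-interleaved coded modulation (BICM) is studied when one constellation must serve an interval of signal-to-noise ratios (SNRs). The dimension, alphabet, and labeling are arbitrary. With $K$ label bits per dimension, the average gap over the interval is at least $c/\log(2+K)$ nats per dimension, where $c>0$ depends only on the interval. This order is attained. The bound also holds for the standard bit-metric decoding rate with dependent bits. With uniformly distributed labels, the gap stays bounded away from zero however many bits are used. Hence, under Rayleigh fading that is constant within each symbol and known only to the receiver, geometrical shaping cannot approach capacity at any positive SNR, even in unbounded dimension. Adding probabilistic shaping of independent bits closes the gap. At high average SNR $\rho$, the least gap of geometrical shaping on this channel is $(\log\log\rho)^{-1+o(1)}$.

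## I. Introduction

BICM combines a binary code with a nonbinary constellation and a receiver that processes the label bits separately [1], [2]. It was designed for fading channels, and its usual figure of merit is the GMI [3].

The GMI can be improved by moving the constellation points (*geometrical shaping*) or by changing the bit probabilities (*probabilistic shaping*). Numerical studies cover independent bits [4], dependent bits [5], multidimensional alphabets [6], and comparisons between the two kinds of shaping [7]. At asymptotically low SNR, Agrell and Alvarado [8], [9] showed that the Shannon limit is reached exactly by the zero-mean linear projections of a hypercube. They also showed that, to first order, geometrical shaping can reproduce any effect of probabilistic shaping [9].

At a single positive SNR, geometrical shaping suffices as well if the dimension is free, since a good codebook can be used as the alphabet. Under fading, however, one constellation must work at many SNRs. Related conflicts between two noise levels are known in joint source–channel coding [10]–[13]. To our knowledge, those converses do not bound the BICM gap uniformly in the dimension and the label length.

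In this paper, such a bound is proved (Theorem 1) and its order is shown to be optimal (Theorem 9). It separates the two kinds of shaping on Rayleigh channels with one fading coefficient per symbol (Theorem 11).

The proof applies the slope formula of [9] to the *posterior* distribution of the bits, which is nonuniform even when the input is uniform. A GMI curve that follows the capacity curve forces the posterior to resemble a projected hypercube. The bits of such a hypercube are then shown to be learned too slowly for the curve to keep following capacity.

The tools are the I-MMSE relation [14], random revealing of coordinates [15], stochastic localization [16], [17], and Talagrand's inequality [18]. For the estimation error and near-Gaussianity of inputs close to capacity, see also [19], [20].

## II. Preliminaries

### A. Notation

Logarithms are natural, $h$ is the binary entropy function, and $D$ is relative entropy. Vectors are rows. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a random vector, $\operatorname{Var}$ is the trace of its covariance matrix.

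### B. System Model

A *constellation* consists of a random label $B=(B_1,\dots,B_m)\in\{0,1\}^m$ and a mapper $\Phi:\{0,1\}^m\to\mathbb R^N$, such that $X=\Phi(B)$ satisfies $\mathbb E\|X\|^2\le N$. The mapper need not be injective. The channel is
$$Y_\rho=\sqrt\rho\,X+Z,\qquad Z\sim\mathcal N(0,\mathbb I),$$
with capacity $C(\rho)=\frac12\log(1+\rho)$ per dimension.

**Definition 1.** The *rate* and the *gap* of a constellation are
$$R(\rho)=H(B)-\sum_kH(B_k|Y_\rho),\qquad \Delta(\rho)=C(\rho)-R(\rho)/N.$$

For independent bits, $R=\sum_kI(B_k;Y_\rho)$ is the BICM-GMI. In general, its positive part is the bit-metric decoding rate of [5]. Geometrical shaping is the case of a *uniform* constellation, in which $B$ is uniform on $\{0,1\}^m$.

The gap has two nonnegative parts:
$$N\Delta(\rho)=\big[NC(\rho)-I(X;Y_\rho)\big]+T(\rho),\qquad T(\rho)=\sum_kH(B_k|Y_\rho)-H(B|Y_\rho).\tag{1}$$

### C. Standard Facts

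**(F1)** Let a function $\xi$ of the label be observed through $dY=\xi\,dt+dZ$, where $Z$ is a Brownian motion independent of the label and of any initial side information. Let $\mathcal F_t$ be the observer's filtration. For a real function $A$ of the label, $\mathbb E[A|\mathcal F_t]$ is a continuous martingale with quadratic variation rate $\|\operatorname{Cov}(A,\xi|\mathcal F_t)\|^2$. The mutual information grows at rate $\frac12\mathbb E\operatorname{Var}(\xi|\mathcal F_t)$ [14], [17].

**(F2)** For distributions on a finite set, $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le D(P\|Q)$.

**(F3)** If $Q=\mathcal N(0,\nu\mathbb I)$, the quadratic Wasserstein distance satisfies $W_2^2(P,Q)\le2\nu D(P\|Q)$ [18]. The squared norm of the mean of $P$ therefore obeys the same bound.

**(F4)** If $G$ is standard normal and $A$ is a bit with mean $p$, then $\operatorname{Cov}(G,A)^2\le\frac2\pi p(1-p)$. Indeed, the extreme case is $A=1\{G>x\}$, with squared covariance $e^{-x^2}/(2\pi)$. Enclosing a square in a disc gives $1-4p(1-p)=\Pr(|G|\le|x|)^2\le1-e^{-x^2}$.

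## III. BICM over an SNR Interval

### A. The Converse

**Theorem 1.** *For every $\kappa>1$ there is $c(\kappa)>0$ with the following property. Let $a\ge0$ and $1+b=\kappa(1+a)$. Every constellation, of any dimension, satisfies*
$$\frac1{b-a}\int_a^b\Delta(\rho)\,d\rho\ \ge\ \frac{c(\kappa)}{\log(2+K)}\tag{2}$$
*with $K=m/N$. If the bits are independent and each takes both values with probability at least $\beta>0$, then (2) also holds with $K=\beta^{-1}\log(2+b)$.*

For uniform constellations, $\beta=1/2$ and the bound involves neither $m$ nor $N$.

**Example 1.** The interval cannot be replaced by a point. Use a codebook of rate close to $C(\rho)$ and vanishing error probability as the alphabet. By Fano's inequality, $\Delta(\rho)$ becomes arbitrarily small, with uniform bits and bounded $m/N$.

**Corollary 2.** *Send $m$ independent uniform bits over $N$ channel uses with any mapper satisfying the power constraint. Let $P_{\rm b}(\rho)$ be the least average bit error probability at SNR $\rho$. With $a,b,\kappa$ as above,*
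$$\frac1{b-a}\int_a^b\Big[C(\rho)-\frac mN\big(\log2-h(P_{\rm b}(\rho))\big)\Big]d\rho\ge\frac{c(\kappa)}{\log(2+2\log(2+b))}.$$

*Proof.* Fano's inequality and concavity of $h$ give $R\ge m(\log2-h(P_{\rm b}))$. ∎

Thus, at no rate $m/N$ can a sequence of codes meet Shannon's bound $\frac mN(\log2-h(P_{\rm b}))\le C$ with equality throughout an interval. The rest of this section proves Theorem 1.

### B. An Auxiliary Receiver

Put $w=\min\{\frac1{20},\frac{\kappa-1}{\kappa+3}\}$ and $\gamma=\frac{1+a}{1-w}$. Realize all SNRs on one path $\rho X+Z(\rho)$, with $Z$ a Brownian motion. Use the time $t=(1+\rho)/\gamma$, and write $X$ for $\sqrt\gamma X$ in the rest of this section and in the Appendix.

After rescaling, the observation obeys $dY=X\,dt+dZ$, and $C=\frac12\log t+\text{const}$. The SNR interval covers $t\in[1-w,1+3w]$.

For a small $\varepsilon>0$, define
$$\omega=\frac{\varepsilon^2}{1+K},\qquad \ell=4\log\frac1\omega,\qquad \eta=\varepsilon^6,\qquad\Lambda=\ell\varepsilon^{-8}.$$
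We assume that
$$\int_{1-w}^{1+3w}\Delta\,dt\le\varepsilon^{20}/\ell\tag{3}$$
and derive a contradiction for a sufficiently small $\varepsilon$ depending only on $\kappa$. This proves (2), because the integral in (3) is at most $\kappa-1$ times the average in (2), and $\ell\le c_\varepsilon\log(2+K)$. All constants in $O(\cdot)$ depend only on $\kappa$.

The auxiliary receiver gets the following side information.

- A number $\theta$ is drawn uniformly from $[0,\varepsilon^5]$. Given $\theta$, each bit is independently *revealed* with probability $\theta$.
- Independently, each bit is *probed* with probability $\eta$. A probe is $U_k=\sqrt{s_k}B_k+Z_k$, with $s_k$ uniform on $[0,\ell]$ and $Z_k$ standard normal, all independent.

A bit that is neither revealed nor probed is *free*. Let $\mathcal F_t$ contain $\theta$, these selections, the strengths $s_k$, the revealed values, the probes, and $Y$ up to time $t$.

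### C. Posterior Low-SNR Parameters

At time $t$, define $\mathbb S=\operatorname{Cov}(X|\mathcal F_t)$ and
$$p_k=\Pr(B_k=1|\mathcal F_t),\qquad\sigma_k^2=p_k(1-p_k),$$
$$d_k=\mathbb E[X|\mathcal F_t,B_k=1]-\mathbb E[X|\mathcal F_t,B_k=0],\qquad e_k=\sigma_k^2\|d_k\|^2,$$
with $d_k=0$ if $\sigma_k=0$. Then $\operatorname{Cov}(X,B_k|\mathcal F_t)=\sigma_k^2d_k$. By (F1),
$$d\langle p_k\rangle_t=\sigma_k^2e_k\,dt.\tag{4}$$

We call $e_k$ the *energy* of bit $k$. For independent bits and no observations, $\sum_ke_k/\mathbb E\|X\|^2$ is the low-SNR slope $\alpha$ of [9], in nats. The next lemma is an approximate posterior version of first-order optimality.

**Lemma 3.** *Under (3), for all $t\in[1,1+2w]$,*
$$M(t):=\mathbb E\operatorname{tr}\mathbb S=N/t+O(\varepsilon^5N),\qquad \mathbb E\sum_ke_k=N/t+O(\varepsilon N).$$

*Proof.* First omit the probes. Let the revealed set $S$ have any fixed density $\theta\in[0,1]$, and let $M_0(t,\theta)$ be the minimum mean-square error. The chain rule gives
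$$\theta H(B|Y)\le H(B_S|S,Y)\le\theta\sum_kH(B_k|Y).$$
Put $J(t,\theta)=I(X;Y|S,B_S)=I(X;Y)-H(B_S|S)+H(B_S|S,Y)$. By (1),
$$\Big|J(t,\theta)-(1-\theta)\tfrac N2\log t-j(\theta)\Big|\le N\Delta,$$
where $j(\theta)$ does not depend on $t$.

By (F1), $J$ is concave in $t$ with derivative $M_0/2$. By (3), every subinterval of length $\eta$ contains a point with $\Delta\le\varepsilon^{14}$. Take a chord between such points in $[t,t+\eta]$ and $[t+2\eta,t+3\eta]$, and a similar chord to the left of $t$. Their slopes enclose the derivative, so
$$M_0(t,\theta)=(1-\theta)N/t+O(\varepsilon^6N).\tag{5}$$

With probes, the error $M(t,\theta)$ lies between $M_0(t,\theta+\eta)$ and $M_0(t,\theta)$, and so also satisfies (5). This proves the first claim.

Revealing bit $k$ lowers the conditional variance of $X$ by $e_k$ on average. Hence
$$\mathbb E\Big[\sum_ke_k\Big|\theta\Big]=-(1-\theta)\,\partial_\theta M(t,\theta).$$
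Averaging over $\theta\in[0,\varepsilon^5]$ and using (5) at the two endpoints proves the second claim. ∎

**Definition 2.** A time $t\in[1,1+w]$ is *good* if
$$\mathbb E\|\mathbb S\|^2\le\frac N\varepsilon,\qquad T_2(t):=\sum_{k\ne l}I(B_k;B_l|\mathcal F_t)\le\frac{\varepsilon^{14}N}\ell,\qquad\mathbb E\sum_{k\text{ free}}e_k1\{\sigma_k^2<\omega\}\le\varepsilon N.$$

The next three lemmas, which also assume (3), are proved in the Appendix. The first is the only place where the hypothesis on $K$ is used.

**Lemma 4.** *The times in $[1,1+w]$ that are not good have measure $O(\varepsilon)$.*

**Lemma 5.** *At a good time, $\mathbb E\sum_ke_k1\{\|d_k\|^2>\Lambda\}=O(\varepsilon N)$.*

**Lemma 6.** *Let $s\le t$ be good. There are $\mathcal F_s$-measurable matrices $\mathbb A,\mathbb D$ with zero diagonals such that, for $k\neq l$,*
$$\mathbb E[\operatorname{Cov}(B_k,B_l|\mathcal F_t)|\mathcal F_s]=\sigma_k(s)\sigma_l(s)A_{kl}+D_{kl},$$
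*where $\mathbb E\|\mathbb A\|^2=O(\varepsilon^{14}N)$ and $\Lambda\,\mathbb E\sum_{k,l}|D_{kl}|=O(\varepsilon^6N)$. If $\mathcal F_s$-measurable vectors $v_k$ satisfy*
$$\|v_k\|^2\le\Lambda,\qquad\sum_k\sigma_k^2(s)\,v_k^{\rm T}v_k\preceq\varepsilon^{-3}\mathbb I,\tag{6}$$
*then*
$$\mathbb E\operatorname{Var}\Big(\sum_kv_kB_k\Big|\mathcal F_t\Big)=\mathbb E\sum_k\sigma_k^2(t)\|v_k\|^2+O(\varepsilon N).\tag{7}$$

### D. Approximation by a Projected Hypercube

Put $L=12(1+1/w)$ and $f(p)=\min\{1,Lh(p)\}$. The following vectors will be the edges of the hypercube.

**Lemma 7.** *Assume (3), with $\varepsilon$ small. At every good time $t$ there are $\mathcal F_t$-measurable vectors $v_k(t)$, each an orthogonal projection of $d_k(t)$, that satisfy (6) with $s=t$ and*
$$\sigma_k^2\|v_k\|^2\le0.7f(p_k),\qquad\mathbb E\sum_k\sigma_k^2\|d_k-v_k\|^2=O(\varepsilon N).\tag{8}$$

*Proof.* We start from $v_k=d_k$ and make three modifications. Each keeps $v_k$ an orthogonal projection of $d_k$, possibly zero. For the last claim, it therefore suffices that each lowers $\mathbb E\sum\sigma_k^2\|v_k\|^2$ by $O(\varepsilon N)$. Variances and covariances below are conditional on $\mathcal F_t$.

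*Step 1: Large vectors and large eigenvalues.* Set $v_k=0$ if $\|d_k\|^2>\Lambda$, as Lemma 5 permits. Let $\mathbb Q=\sum\sigma_k^2v_k^{\rm T}v_k$ have positive eigenvalues $q_i$ and orthonormal eigenvectors $u_i$. Put
$$\alpha_i=\operatorname{Var}\langle X,u_i\rangle,\qquad V_i=\sum_k\langle v_k,u_i\rangle B_k.$$
Then $\operatorname{Cov}(\langle X,u_i\rangle,V_i)=q_i$.

The vectors $z_i=(\sigma_k\langle v_k,u_i\rangle)_k/\sqrt{q_i}$ are orthonormal. Lemma 6 with $s=t$ gives $\operatorname{Var}V_i=q_i(1+\lambda_i)+\mu_i$, where
$$\lambda_i=z_i\mathbb Az_i^{\rm T},\qquad\mu_i=\sum_{k,l}D_{kl}\langle v_k,u_i\rangle\langle v_l,u_i\rangle.$$
These numbers satisfy $\sum\alpha_i^2\le\|\mathbb S\|^2$, $\sum\lambda_i^2\le\|\mathbb A\|^2$, and $\sum|\mu_i|\le\Lambda\sum|D_{kl}|$.

By Cauchy–Schwarz, $q_i^2\le\alpha_i\operatorname{Var}V_i$, which implies $q_i\le2\alpha_i+\alpha_i|\lambda_i|+|\mu_i|$. At most $\varepsilon^3\operatorname{tr}\mathbb Q$ eigenvalues exceed $\varepsilon^{-3}$, so their sum is at most
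$$2\sqrt{\varepsilon^3\operatorname{tr}\mathbb Q}\,\|\mathbb S\|+\|\mathbb S\|\|\mathbb A\|+\Lambda\sum|D_{kl}|.$$
This has expectation $O(\varepsilon N)$. Project every $v_k$ off the corresponding eigenvectors. Now (6) holds.

*Step 2: The entropy bound.* Let $W=X-\mathbb E[X|\mathcal F_t]+Z'/\sqrt w$, with $Z'$ an independent standard Gaussian vector, and let $\nu=1/t+1/w$. Lemma 3 and (F1) give
$$\mathbb E\|W\|^2=N\nu+O(\varepsilon^5N),\qquad I(X;W|\mathcal F_t)=\tfrac12\int_t^{t+w}M=\tfrac N2\log(\nu w)+O(\varepsilon^5N).$$
Hence the expected relative entropy of the conditional law of $W$ from $\mathcal N(0,\nu\mathbb I)$ is $O(\varepsilon^5N)$. By (F3), an extended probability space carries a vector $\Gamma$ with conditional law $\mathcal N(0,\nu\mathbb I)$ and
$$\mathbb E\|W-\Gamma\|^2=O(\varepsilon^5N).\tag{9}$$

Define $d_k^\Gamma$ like $d_k$, with $\Gamma$ in place of $X$. Applying (F3) to the two laws of $\Gamma$ given $B_k$ yields $\sigma_k^2\|d_k^\Gamma\|^2\le2\nu h(p_k)$. Thus $\|d_k^\Gamma\|\le\|v_k\|/2$ on the set
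$$\mathcal K=\{k:\sigma_k^2\|v_k\|^2>8\nu h(p_k)\}.$$
With $V_{\mathcal K}=\sum_{k\in\mathcal K}v_k(B_k-p_k)$, it follows from (7) and (9) that
$$\tfrac12\mathbb E\sum_{k\in\mathcal K}\sigma_k^2\|v_k\|^2\le\mathbb E\langle W-\Gamma,V_{\mathcal K}\rangle=O(\varepsilon^{5/2}N).$$
Set $v_k=0$ on $\mathcal K$. Since $8\nu\le0.7L$, every bit now satisfies $\sigma_k^2\|v_k\|^2\le0.7Lh(p_k)$.

*Step 3: The constant bound.* For $v_k\ne0$, let $n_k=v_k/\|v_k\|$ and $\zeta_k=\mathbb E[\langle W-\Gamma,n_k\rangle^2|\mathcal F_t]$. By (6) and (9),
$$\mathbb E\sum_k\sigma_k^2\|v_k\|^2\zeta_k=O(\varepsilon^2N).$$
We may therefore set $v_k=0$ whenever $\zeta_k>\varepsilon$.

For a remaining $k$, put $\xi=\langle X-\mathbb E[X|\mathcal F_t],n_k\rangle$. Its conditional law, convolved with $\mathcal N(0,1/w)$, is within $W_2$-distance $\sqrt\varepsilon$ of $\mathcal N(0,\nu)$.

Hence the law of $\xi$ is within $o(1)$ of $\mathcal N(0,1/t)$, uniformly as $\varepsilon\to0$. Indeed, along any sequence of such laws with $\varepsilon\to0$ and $t$ convergent, division of characteristic functions gives weak convergence. The second moments converge too, which gives convergence in $W_2$.

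Couple $\xi$ with this Gaussian and apply (F4):
$$\sigma_k\|v_k\|=\operatorname{Cov}(\xi,B_k)/\sigma_k\le\sqrt{2/\pi}+o(1)\le\sqrt{0.7}.$$
This completes (8). ∎

### E. Proof of Theorem 1

By Lemma 4, there are good times $t_1\in[1,1+w/4]$ and $t_2\in[1+3w/4,1+w]$. Freeze the hypercube at time $t_1$:
$$v_k=v_k(t_1),\qquad g_k=\|v_k\|^2,\qquad V=\sum_kv_kB_k.$$
We evaluate the decrease of $\mathbb E\sum g_k\sigma_k^2(t)$ in two incompatible ways.

*Step 1: The decrease required by capacity.* Since $\langle d_k(t_1),v_k\rangle=g_k$, Lemma 3, (7), and (8) give
$$\mathbb E\operatorname{Var}(X-V|\mathcal F_{t_1})=M(t_1)-\mathbb E\sum_kg_k\sigma_k^2(t_1)+O(\varepsilon N)=O(\varepsilon N).$$
Further conditioning cannot increase the left side. Hence, for $t\in[t_1,t_2]$, both $\mathbb E\operatorname{Var}(V|\mathcal F_t)$ and
$$\mathbb E\operatorname{tr}\operatorname{Cov}(X,V|\mathcal F_t)=\mathbb E\sum_k\sigma_k^2(t)\langle d_k(t),v_k\rangle$$
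equal $N/t+O(\sqrt\varepsilon N)$. At good times, (7) and Lemma 3 then give
$$\mathbb E\sum_kg_k\sigma_k^2(t)=N/t+O(\sqrt\varepsilon N),\tag{10}$$
$$\mathbb E\sum_k\sigma_k^2(t)\|d_k(t)-v_k\|^2=O(\sqrt\varepsilon N).\tag{11}$$

*Step 2: Exceptional bits carry little energy.* Call bit $k$ *exceptional* at time $t$ if $g_k\sigma_k^2(t)>0.8f(p_k(t))$. If $t$ is good, such a bit has $\|v_k(t)\|^2\le\frac78\|v_k\|^2$ by (8). Thus $\|v_k\|=O(\|v_k-v_k(t)\|)$, and
$$\|d_k(t)\|^2=O\big(\|d_k(t)-v_k\|^2+\|d_k(t)-v_k(t)\|^2\big).$$
Use (8) and (11) at good times, and Lemmas 3 and 4 at the others:
$$\int_{t_1}^{t_2}\mathbb E\sum_ke_k1\{k\text{ exceptional}\}\,dt=O(\sqrt\varepsilon N).\tag{12}$$

*Step 3: The decrease that one bit can supply.* Condition on $\mathcal F_{t_1}$, fix $k$, and write $g=g_k$. By symmetry, assume $p_k(t_1)\le1/2$. We construct a $C^1$ function $\varphi(p)\le gp(1-p)$, with equality at $p_k(t_1)$, such that for almost every $p$,
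$$-\tfrac12\varphi''(p)\,p(1-p)\le0.9+L'\,1\{gp(1-p)>0.8f(p)\}.\tag{13}$$
Here $L'$ depends only on $L$. If $g\le3.6$, take $\varphi=gp(1-p)$.

Suppose $g>3.6$. Both $1/(p(1-p))$ and $h(p)/(p(1-p))$ are symmetric about $1/2$, strictly convex, and unbounded near zero. Hence $f(p)/(p(1-p))$ decreases strictly from infinity on $(0,1/2]$. Define $0<x<y<1/2$ by
$$gx(1-x)=0.8f(x),\qquad gy(1-y)=0.9.$$
The indicator in (13) equals one on $(x,y)$, and (8) gives $p_k(t_1)<x$.

From $f\le1$ we get $x\le\frac89y$. From $h(x)\le x\log(e/x)$ we get $x\le e^{1-g/(2L)}$. Also $y\ge0.9/g$. Therefore
$$\log\frac yx\ge\max\Big\{\log\frac98,\ \frac g{2L}-1-\log\frac g{0.9}\Big\}\ge\frac g{L'}$$
for a suitable $L'$.

Let $\psi$ be the $C^1$ function that vanishes on $[0,x]$, with $\psi''=2L'/p$ on $(x,y)$ and $\psi''=-2g$ on $(y,1)$. Since $\psi'(y)\ge2g$, it is nondecreasing and hence nonnegative. The function $\varphi=gp(1-p)-\psi$ is affine on $[y,1]$, and $gp(1-p)\le0.9$ on $[0,y]$. This gives (13).

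*Step 4: Comparison.* Itô's formula applies to $\varphi$, whose derivative is Lipschitz. By (4) and (13),
$$\mathbb E\big[g_k\sigma_k^2(t_1)-g_k\sigma_k^2(t_2)\big]\le\int_{t_1}^{t_2}\mathbb E\big[(0.9+L'1\{k\text{ exceptional}\})\,e_k\big]dt.$$
Sum over $k$ and use (10), (12), and Lemma 3:
$$\int_{t_1}^{t_2}\Big(\frac1{t^2}-\frac{0.9}t\Big)dt\le O(\sqrt\varepsilon).$$
The integrand exceeds $0.04$ on $[1,1.05]$, and $t_2-t_1\ge w/2$. This is impossible for small $\varepsilon$, so (3) is false. ∎

## IV. Constellations That Approach the Converse

### A. Nonuniform Distributions

In the first construction, the first active bit selects a point from a random list. It borrows the first-arrival idea of Poisson functional representations [21] and the usual soft-covering argument [22].

**Lemma 8.** *For $b>0$ and $N\ge1$, put $n=\lceil e^{N(1+C(b))}\rceil$. There is an $N$-dimensional constellation with $n-1$ independent bits, all bit probabilities at least $1/n$, and $\Delta(\rho)\le5/N$ for all $\rho\le b$.*

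*Proof.* Draw independent standard Gaussian vectors $x_1,\dots,x_n$, and send $x_J$ with $J$ uniform. Let $P$ be their average energy and $D_\rho=D(P_{Y_\rho}\|\mathcal N(0,(1+\rho)\mathbb I))$.

The information density $\imath$ of a Gaussian input at SNR $b$ has mean $NC(b)$ and variance at most $N$. Jensen's inequality over the unsent points gives
$$\mathbb ED_b\le\mathbb E\log(1+e^{\imath}/n)\le\log2+\mathbb E(\imath-\mathbb E\imath-N)_+\le\log2+\tfrac14.$$
Also $\mathbb E|P-N|\le\sqrt{2n^{-1}N}\le1$. Fix a list with $D_b+|P-N|\le2$. For $\rho\le b$, data processing gives $D_\rho\le D_b$, so
$$I(J;Y_\rho)=NC(\rho)+\frac{\rho(P-N)}{2(1+\rho)}-D_\rho\ge NC(\rho)-2.$$
If $P>N$, rescale to energy $N$. This lowers the bound by at most $\frac N2\log(P/N)\le1$.

Now take independent bits with $\Pr(B_k=1)=q_k=1/(n-k+1)$. The last bit $B_n=1$ is a dummy. The first index $J$ with $B_J=1$ is uniform.

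Put $\pi_k=\Pr(J=k|Y)$ and $F_k=\Pr(J<k|Y)$. The posterior mean of $B_k$ is $p_k=\pi_k+q_kF_k$. Dropping the nonnegative contribution of $B_k=0$ gives
$$I(B_k;Y)\ge\mathbb E\,p_k\log\frac{p_k}{q_k}\ge\mathbb E\,\pi_k\log\frac{\pi_k}{q_k}+q_k\mathbb E\,F_k\log F_k.$$
The last term is at least $q_k(\mathbb EF_k-1)=-1/n$. Summing over $k\le n$,
$$R\ge-H(J|Y)+\tfrac1n\log n!-1\ge I(J;Y)-2.\qquad∎$$

By continuity, the points of this constellation can be made distinct at an arbitrarily small cost.

**Theorem 9.** *Fix $0\le a<b$. As $K\to\infty$, the infimum of $\max_{\rho\in[a,b]}\Delta(\rho)$ is $\Theta(1/\log K)$ over each of the following classes, with the dimension unrestricted:*

1. *arbitrary label distributions with $m\le KN$;*
2. *independent bits with $m\le KN$;*
3. *any number of independent bits, with all bit probabilities at least $1/K$.*

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, take in Lemma 8 the largest $N$ for which $n\le K$. ∎

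A gap of $\delta$ throughout a fixed interval therefore takes $e^{\Theta(1/\delta)}$ bit levels per dimension. At a single SNR a bounded number suffices, by Example 1.

### B. Uniform Distributions and Fading

Consider $Y=\sqrt\rho\,HX+Z$. The scalar $H$ is common to the $N$ coordinates of a symbol, independent between symbols, and known only to the receiver. The capacity per dimension is $\mathbb EC(\rho H^2)$, and the gap is $\mathbb E\Delta(\rho H^2)$. Under Rayleigh fading, $H^2$ is exponential with mean one.

For uniform bits, the bound (2) decays doubly logarithmically with the SNR. The next lemma shows that this decay is real: reliably decoded bits can imitate strongly biased ones. The labeling uses the Hamming-code syndrome device familiar from write-once memories [23].

**Lemma 10.** *Under Rayleigh fading and for large $\rho$, some uniform constellation has*
$$\mathbb E\Delta(\rho H^2)=O\Big(\frac{\log\log\log\rho}{\log\log\rho}\Big).$$

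*Proof.* Put $N=\lfloor\log\log\rho/(10\log\log\log\rho)\rfloor$. Choose integers $r,u$ with
$$\tfrac12\sqrt\rho\,N^{-5}<2^r\le\sqrt\rho\,N^{-5},\qquad N^8\le2^u<2N^8.$$
For large $\rho$, we have $2^{Nu}\le N^{9N}\le(\log\rho)^{0.9}\le r$.

*Alphabet.* Let $G$ be standard normal conditioned on $|G|\le2\sqrt{\log N}$. On its support, its density lies between $1/(3N^2)$ and $1/2$. Its differential entropy is $\frac12\log(2\pi e)-O(1/N)$.

Split the support into $2^{r+u}$ equiprobable intervals, and represent each by its conditional mean. Their widths are at most $\tau=6/(N\sqrt\rho)$. Use $N$ independent coordinates of this kind, each of energy at most one.

At instantaneous SNR $s=\rho H^2$, the estimate $Y/\sqrt s$ of $G$ has mean-square error at most $\tau^2+1/s$ in each coordinate. The Gaussian maximum-entropy bound gives
$$C(s)-I(X;Y_s)/N\le\tfrac12\log(1+1/s)+\tfrac12\log(1+s\tau^2)+O(1/N).$$
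The expectation over $H$ is $O(1/N)$. By (1), it remains to find a labeling with $\mathbb ET(s)=O(1)$.

*Labeling.* Call the $r$ most significant digits of each interval index *coarse*. Read the other $Nu$ digits as an integer $F\in\{0,\dots,2^{Nu}-1\}$.

Encode $2^{Nu}-1-Nu$ of the coarse bits with a systematic Hamming code. Together with the other coarse bits, this gives a word $A$ of length $N(r+u)$. Obtain $B$ from $A$ by flipping position $F$ of the Hamming block, with no flip if $F=0$. The code is perfect, so this labeling is a bijection and $B$ is uniform.

*Loss.* Fix $s$. Since $h(p)\le p\log(1/p)+p$,
$$\sum_kH(1\{F=k\}|Y)\le H(F|Y)+1\le H(B|Y)+1.$$
Hence $T(s)\le1+\sum_kH(A_k|Y)$.

The $j$th coarse digit is a function of $G$ with fewer than $2^j$ jumps. Guessing it from $Y/\sqrt s$ fails with probability at most $2^j(\tau+s^{-1/2})$. By Fano's inequality and $h(p)\le2\sqrt p$, the conditional entropies of all coarse bits sum to
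$$O\Big(N\sqrt{2^r(\tau+s^{-1/2})}\Big)=O\big(N^{-3/2}(1+|H|^{-1/2})\big).$$
Each of the $Nu$ parity bits has conditional entropy at most this sum. Since $u=O(\log N)$ and $\mathbb E|H|^{-1/2}<\infty$, we get $\mathbb ET(s)=O(1)$. ∎

Let $\Delta_{\rm G}(\rho)$ be the infimum of $\mathbb E\Delta(\rho H^2)$ over uniform constellations. Let $\Delta_{\rm P}(\rho)$ be the infimum over constellations with independent bits. Both range over all $N$, $m$, and $\Phi$.

**Theorem 11.** *Suppose that $H^2$ has finite mean and a density that is bounded away from zero on some interval. Then, for every $\rho>0$,*
$$\Delta_{\rm P}(\rho)=0<\Delta_{\rm G}(\rho).$$
*Under Rayleigh fading, there are absolute constants $c_1,c_2>0$ such that, for large $\rho$,*
$$\frac{c_1}{\log\log\rho}\le\Delta_{\rm G}(\rho)\le\frac{c_2\log\log\log\rho}{\log\log\rho}.$$

*Proof.* Independent bits have $R\ge0$, so Lemma 8 gives
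$$\Delta_{\rm P}(\rho)\le5/N+\mathbb E\big[C(\rho H^2)1\{\rho H^2>b\}\big].$$
Let $N$ and $b$ tend to infinity.

For $\Delta_{\rm G}>0$, apply Theorem 1 with $\beta=1/2$ on an interval where the density of $\rho H^2$ is bounded below.

Under Rayleigh fading with $\rho\ge1$, that density is at least $e^{-3}/\rho$ on $[\rho,2\rho+1]$, for which $\kappa=2$. Thus
$$\Delta_{\rm G}(\rho)\ge\frac{e^{-3}c(2)}{\log(2+2\log(3+2\rho))}.$$
The upper bound is Lemma 10. ∎

**Remark 1.** The common fading coefficient matters. If the coordinates fade independently and $N$ is unrestricted, the argument of Example 1 closes the gap with uniform bits.

Table I collects the results.

**Table I.** Least gap per dimension, over all dimensions.

| Channel | Uniform bits | Independent bits |
|---|---|---|
| One SNR | $0$ | $0$ |
| Worst SNR in a fixed interval | positive | $0$; $\Theta(1/\log K)$ if $m\le KN$ |
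| Rayleigh, one coefficient per symbol | positive; $(\log\log\rho)^{-1+o(1)}$ as $\rho\to\infty$ | $0$ |

## V. Conclusions

The equivalence of geometrical and probabilistic shaping, valid to first order at low SNR, fails on every SNR interval. No choice of dimension, alphabet, or labeling lets uniform bits follow the capacity curve (Theorem 1). Biased independent bits can follow it to within $\delta$, but this takes $e^{\Theta(1/\delta)}$ bit levels per dimension and probabilities as small as $e^{-\Theta(1/\delta)}$ (Theorem 9).

The constant $c(\kappa)$ produced by the proof is very small, so the results describe scaling and do not predict the loss of practical constellations. The analysis does not cover two isolated SNRs, and the factor $\log\log\log\rho$ in Theorem 11 is left open.

## Appendix: Properties of the Posterior

### A. Proof of Lemma 4

By Markov's inequality, it suffices to bound the integrals over $[1,1+w]$ of the three quantities in Definition 2 by $O(N)$, $\varepsilon^{15}N/\ell$, and $O(\varepsilon^2N)$, respectively.

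*First quantity.* By (F1), $\mathbb E\|\mathbb S\|^2=-M'(t)$. Its integral is at most $M(1)=O(N)$.

*Second quantity.* Let $\mathcal G$ contain $Y$ up to time $t$ and the probes. The probes form a memoryless channel, so $I(B;U|Y)\le\sum_kI(B_k;U_k|Y)$, conditionally on their positions and strengths. It follows that
$$\sum_kH(B_k|\mathcal G)-H(B|\mathcal G)\le T\le N\Delta.$$

For a revealed set $S$ of density $\theta$, put $\Psi(\theta)=H(B_S|S,\mathcal G)$. Differentiating twice gives
$$-\Psi''(\theta)=\sum_{k\ne l}I(B_k;B_l|\mathcal G,S,B_{S\setminus\{k,l\}}).$$
Conditionally on $\theta$, the sum defining $T_2$ is therefore $-(1-\theta)^2\Psi''(\theta)$. Moreover,
$$\int_0^1(1-\theta)(-\Psi''(\theta))\,d\theta=\Psi'(0)-\Psi(1)\le N\Delta.$$
Thus $T_2\le\varepsilon^{-5}N\Delta$, and (3) gives the required bound.

*Third quantity.* Define $\chi$ by $\chi(1/2)=\chi'(1/2)=0$ and
$$\chi''(p)=\frac{2\cdot1\{p(1-p)<\omega\}}{p(1-p)}.$$
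Integration gives $0\le\chi(p)\le8\omega\,1\{p(1-p)<\omega\}$. By (4) and Itô's formula, localized away from $0$ and $1$, the required integral is at most
$$8\omega\,\mathbb E\,\#\{k\text{ free}:\sigma_k^2(1+w)<\omega\}.$$
If $K=m/N$, the count is at most $KN$.

In the other case, the free bits remain independent, with their original laws, given the side information. The expected sum of the relative entropies of their posteriors from their priors is therefore at most $NC(b)$. Since $\omega\le\beta/8$, each counted bit has a value with prior probability at least $\beta$ and posterior probability at most $\beta/4$. By (F2), it contributes at least $\beta/4$. The expected count is thus at most $4NC(b)/\beta\le2KN$.

In both cases, the integral is at most $16\varepsilon^2N$. ∎

### B. Proof of Lemma 5

A probe of bit $k$ leaves $d_k$ unchanged and lowers $\sigma_k^2$ on average. Hence probed bits carry expected energy $O(\eta N)$. At a good time, it remains to bound
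$$\mathcal E=\mathbb E\sum_{k\text{ free}}e_k1\{\sigma_k^2\ge\omega,\ \|d_k\|^2>\Lambda\}.$$

Let $\mathcal P$ be the set of probed, unrevealed bits, and let $\mathcal K=\{k\in\mathcal P:\|d_k\|^2>\Lambda\}$. Put
$$x=\sum_{k\in\mathcal K}\sigma_k^4\|d_k\|^2,\qquad\Omega=\sum_{k\ne l\in\mathcal P}\operatorname{Cov}(B_k,B_l|\mathcal F_t)^2.$$
Let bars denote conditional centering and primes a conditionally independent copy. By Cauchy–Schwarz,
$$x=\mathbb E\big[\langle\bar X,\bar X'\rangle\langle\bar B_{\mathcal K},\bar B'_{\mathcal K}\rangle\big|\mathcal F_t\big]\le\|\mathbb S\|\,\|\operatorname{Cov}(B_{\mathcal K}|\mathcal F_t)\|\le\|\mathbb S\|\sqrt{x/\Lambda+\Omega}.$$
Solving for $x$ gives
$$x\le\|\mathbb S\|^2/\Lambda+\|\mathbb S\|\sqrt\Omega.\tag{14}$$

*Lower bound on $\mathbb Ex$.* Fix $k$, and condition on all of $\mathcal F_t$ except the selections and side observations of bit $k$. Let $\varsigma^2(s)$ be the posterior variance of this bit after a probe of strength $s$. Then $\varsigma^2(0)$ is its variance when free.

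By (F1), $\frac d{ds}\mathbb E\varsigma^2(s)=-\mathbb E\varsigma^4(s)$. A Gaussian integral gives $\mathbb E\varsigma(s)=\varsigma(0)e^{-s/8}$. If $\varsigma^2(0)\ge\omega$, then
$$\mathbb E\varsigma^2(\ell)\le\tfrac12\varsigma(0)\sqrt\omega\le\tfrac12\varsigma^2(0),\qquad\text{so}\qquad\int_0^\ell\mathbb E\varsigma^4(s)\,ds\ge\tfrac12\varsigma^2(0).$$
Given $\theta$, the selections of bit $k$ are independent of the conditioning. Since $d_k$ does not depend on the probe, we obtain $\mathbb Ex\ge\eta\mathcal E/(2\ell)$.

*Upper bound on $\mathbb E\Omega$.* Fix $k\ne l$, and condition in the same way, now omitting both bits. Let $I(s,s')=I(B_k,B_l;U_k,U_l)$ for probe strengths $s,s'$. By (F1),
$$\partial_s\partial_{s'}I=-\tfrac12\mathbb E\operatorname{Cov}(B_k,B_l|U_k,U_l)^2.$$
The integral of this mean squared covariance over $[0,\ell]^2$ is therefore
$$2\big[I(\ell,0)+I(0,\ell)-I(\ell,\ell)\big]=2I(U_k;U_l)\le2I(B_k;B_l).$$
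Comparing with the event that both bits are free gives
$$\mathbb E\Omega\le2(\eta/\ell)^2(1-\eta)^{-2}T_2\le4(\eta/\ell)^2T_2.$$

Taking expectations in (14) now yields
$$\mathcal E\le\frac{2\ell}{\eta\Lambda}\cdot\frac N\varepsilon+4\sqrt{\frac N\varepsilon\,T_2}=O(\varepsilon N).\qquad∎$$

### C. Proof of Lemma 6

Let $E_k$ be the event that $B_k$ takes its less likely value given $\mathcal F_s$, so that $\Pr(E_k|\mathcal F_s)\le2\sigma_k^2(s)$. Fix $k\ne l$. Let $i_t$ be the mutual information of the pair under its conditional law given $\mathcal F_t$, and put
$$x_t=\sqrt{\Pr(E_k\cap E_l|\mathcal F_t)},\qquad y_t=\sqrt{\Pr(E_k|\mathcal F_t)\Pr(E_l|\mathcal F_t)}.$$
By (F2), $|x_t-y_t|\le\sqrt{i_t}$. Hence
$$|\operatorname{Cov}(B_k,B_l|\mathcal F_t)|\le2x_t\sqrt{i_t}+i_t,\qquad x_s\le2\sigma_k(s)\sigma_l(s)+\sqrt{i_s}.$$

Put $\iota_{kl}=i_s+\mathbb E[i_t|\mathcal F_s]$. Since $\mathbb E[x_t^2|\mathcal F_s]=x_s^2$, conditional Cauchy–Schwarz gives
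$$\big|\mathbb E[\operatorname{Cov}(B_k,B_l|\mathcal F_t)|\mathcal F_s]\big|\le4\sigma_k(s)\sigma_l(s)\sqrt{\iota_{kl}}+2\iota_{kl}.$$
The decomposition therefore exists with $|A_{kl}|\le4\sqrt{\iota_{kl}}$ and $|D_{kl}|\le2\iota_{kl}$. The bounds on $\mathbb A$ and $\mathbb D$ follow from $\mathbb E\sum\iota_{kl}\le2\varepsilon^{14}N/\ell$.

Under (6), the Gram matrix with entries $\sigma_k(s)\sigma_l(s)\langle v_k,v_l\rangle$ has norm at most $\varepsilon^{-3}\sqrt N$. The off-diagonal terms in the variance in (7) thus contribute at most
$$\varepsilon^{-3}\sqrt N\,\mathbb E\|\mathbb A\|+\Lambda\,\mathbb E\sum|D_{kl}|=O(\varepsilon^4N).\qquad∎$$
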